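# Tied Scenarios and the Out-of-Sample Risk of Gaussian Programs with a Conditional-Value-at-Risk Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the difference between the true and the in-sample Conditional-Value-at-Risk (CVaR) of a decision optimized on $N$ scenarios. Losses are linear in a nondegenerate Gaussian vector, the confidence level is fixed, the zero decision is excluded, and $N\to\infty$. The dimension, the compact convex feasible set and the concave objective may vary arbitrarily with $N$. We show that the difference is governed by the number $T$ of scenarios tied at the sample Value-at-Risk. Provided $T/N$ stays away from one, a correction read from the sorted losses estimates the true CVaR with asymptotically normal error of order $N^{-1/2}$. We also prove that the uncorrected, dimension-free normal approximation of Huang and Subramanian is never asymptotically conservative, and that it is asymptotically exact if and only if $T/\sqrt N\to0$ in probability.

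## 1. Introduction

We study the risk-constrained program

$$\max\ f(x)\quad\text{subject to}\quad C(x):=\mathrm{CVaR}_\beta(\xi^Tx)\le b,\quad x\in D,$$

where $D\subset\mathbf R^n$ is compact and convex, and $f$ is continuous and concave. Put $p=1-\beta$. Given independent scenarios $\xi_1,\dots,\xi_N$, with $k=Np$ an integer, the sample problem replaces $C(x)$ by the average $H(x)$ of the $k$ largest losses $\xi_i^Tx$. Let $x^*$ be its solution, and let $v$ be the $k$-th largest loss at $x^*$.

Huang and Subramanian (2008) attack the sample problem by Iterative Estimation Maximization (IEM), which repeatedly sorts the losses, adds a cut and discards the slack cuts. To choose the sample size, they treat

$$R=\frac{C(x^*)-H(x^*)}{s},\qquad s^2=\frac{\text{variance of the }k\text{ largest losses}+\beta\,(H(x^*)-v)^2}{k}\tag{1}$$

as standard normal. The sample size they obtain does not involve $n$. However, the standard error $s$, due to Manistre and Hancock (2005), applies to a decision fixed before sampling. When is (1) valid at the optimized decision? When it is not, does the last sort of IEM contain enough information to repair it?

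We answer both questions under the following standing assumptions.

- The level $\beta\in(0,1)$ is fixed, and $N\to\infty$.
- The vector $\xi$ is Gaussian, with mean $\mu$ and nonsingular covariance $\Sigma$. Neither needs to be known.
- Either $0\notin D$, or $b>0$ and $f(0)<\max_Df$. This excludes the zero decision.

The data $n,D,f,b,\mu,\Sigma$ may depend on $N$ in any way.

Let $T$ be the number of losses at $x^*$ that equal $v$. A fixed decision has $T=1$. Optimization creates further ties, which is why several cuts of IEM can bind at once. We prove that $R$ is asymptotically standard normal exactly when $T/\sqrt N\to0$ in probability (Proposition 6). For a long-only portfolio with a linear objective, $T$ is within one of the number of assets held.

We also give a corrected estimate of $C(x^*)$ that satisfies a central limit theorem whenever $T/N$ stays away from one (Proposition 5). It needs no new scenarios and no further optimization. When $T=o(N)$, it is asymptotically as accurate as evaluating $H(x^*)$ on $N$ fresh scenarios.

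Shapiro (1991) gives limit theorems for sample optimal values in fixed dimension. Wang and Ahmed (2008) give sample sizes for feasibility that grow linearly with $n$. Guigues et al. (2017) observe numerically that asymptotic intervals fail when $N$ is not much larger than $n$. Caccioli et al. (2018) compute the first-order estimation error of particular Gaussian CVaR problems by the replica method. Campi and Garatti (2018) and Ramponi and Campi (2018) give distribution-free certificates, but for exceedance probabilities and not for CVaR itself.

In regression, the number of interpolated observations is a known measure of degrees of freedom (Li and Zhu (2008)). The closest result we know is that of Bellec (2023). He estimates out-of-sample error to relative order $N^{-1/2}$ for Gaussian designs, with $n/N$ bounded and a loss with Lipschitz derivative. We obtain the limiting distribution, for a nonsmooth criterion, without strong convexity or a bound on $n/N$.

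The proof borrows two ideas. Deleting scenarios that do not affect the solution goes back to Efron (1965) and underlies scenario theory. Describing residuals by a proximal map of a Gaussian variable follows El Karoui et al. (2013), and proving such a description by Gordon's inequality follows Thrampoulidis et al. (2015) and Miolane and Montanari (2021). The new step concerns scenarios *above* $v$, which cannot be deleted. They enter the binding cuts only through their sum, and this yields an exact conditional law for them too.

Section 2 presents the estimate and the exact law. Section 3 finds the limiting shape of the sorted losses. Section 4 proves the central limit theorem. Section 5 applies it to the sample-size rule, and Section 6 concludes.

## 2. The Tie-Corrected Estimate

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Put

$$\ell(a)=\mathbb E(Z-a)^+,\qquad \zeta=\Phi^{-1}(\beta),\qquad \kappa=\zeta+\ell(\zeta)/p,\qquad \sigma(x)=(x^T\Sigma x)^{1/2}.$$

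Then $C(x)=\mu^Tx+\kappa\sigma(x)$. Without an argument, $C,H,\sigma$ denote values at $x^*$.

To define $x^*$ in all cases, order the pairs $(x,t)\in D\times\mathbf R$ lexicographically by

$$\big((t-b)^+,\,-f(x),\,t,\,x_1,\dots,x_n\big),$$

and let $x^*$ make $(x,H(x))$ least. If the sample problem has a unique optimum, this is that optimum. The definition also covers a slack constraint, an infeasible sample, and pure CVaR minimization.

All entries above are convex. Hence, if one pair precedes another, so does every interior point of the segment between them. It follows that initial segments of the order are convex, and that $x^*$ is the only local minimizer.

---

Tie Correction:

1. Sort the losses at $x^*$. Let $N_-$ and $N_+$ count those strictly below and strictly above $v$, so that $T=N-N_--N_+$. If either count is zero, return no estimate.
2. Compute
$$a_-=\Phi^{-1}(N_-/N),\qquad a_+=\Phi^{-1}(1-N_+/N),\qquad \hat\sigma=\frac{p\,(H-v)}{\ell(a_+)}.$$
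3. Return the estimate $\hat C=v+\hat\sigma(\kappa-a_-)$.
4. Return the standard error $\hat\sigma\sqrt{V/N}$, where $V$ is the variance, over $Z$, of
$$-\frac{1\{Z<a_-\}}{\phi(a_-)}+\frac{\kappa-a_-}{\ell(a_+)}\left(Z-a_+-\frac{\bar\Phi(a_+)}{\phi(a_+)}\right)1\{Z>a_+\}.\tag{2}$$

---

To analyze the procedure, we compare the sample problem with problems in which some scenarios are assigned to a side of $v$ in advance.

Write $\xi_i=\mu+\Sigma^{1/2}G_i$, where the $G_i$ are the rows of a standard Gaussian matrix $G$. Let $Q=\{q\in[0,1]^N:\sum q_i=k\}$. Take disjoint index sets $S_-,S_+$, whose union $S$ has fewer than $\min(k,N-k)$ elements. Let $Q_S$ be the face of $Q$ on which $q_i=0$ for $i\in S_-$ and $q_i=1$ for $i\in S_+$. The *frozen problem* replaces $H$ by

$$H_S(x)=\frac1k\max_{q\in Q_S}\sum_iq_i\,\xi_i^Tx\ \le\ H(x).$$

Its solution $x_S$ is defined by the same order, and is nonzero by the standing assumptions.

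Let $J$ be the complement of $S$, and put $M=|J|$, $m=|S_+|$ and $k'=k-m$. With the unit vector $u(x)=\Sigma^{1/2}x/\sigma(x)$, define

$$w=Gu(x_S),\qquad \alpha_-=\text{the }k'\text{-th largest of }(w_j)_{j\in J},$$

$$\alpha_+=\alpha_--\frac1k\sum_{i=1}^Nw_i,\qquad y_i=w_i-\alpha_-.$$

These quantities depend on $S$. We call those for $S=\emptyset$ the *original* quantities.

**Proposition 1:** The condition

$$y_i<0\ \text{ for }i\in S_-,\qquad y_i>0\ \text{ for }i\in S_+\tag{3}$$

holds for the frozen quantities if and only if it holds for the original ones. When it holds, the two sets of quantities coincide.

**Proof:** Suppose (3) holds at one of the two solutions. At that point the $k$-th largest loss overall equals the $k'$-th largest loss in $J$. By strictness, at all nearby points every set of $k$ largest losses contains $S_+$ and avoids $S_-$. Thus $H=H_S$ nearby. The point is therefore a local minimizer for both problems, and so solves both. $\square$

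Define the *frozen data* by

$$\tilde G_j=G_j+\frac1{k'}\sum_{i\in S_+}G_i,\qquad j\in J.$$

For $q\in Q_S$ we have $\sum_iq_iG_i=\sum_Jq_j\tilde G_j$. The frozen data therefore determine $x_S$. They also determine the numbers $\tilde w_j=\tilde G_j^Tu(x_S)$, their $k'$-th largest value $A_-$, and $A_+=A_--\frac1k\sum_J\tilde w_j$. The definitions give

$$\tilde w_j-w_j=A_--\alpha_-=\frac1{k'}\sum_{S_+}w_i,\qquad \alpha_-=\frac1k\Big(k'A_--\sum_{S_+}y_i\Big).\tag{4}$$

In particular, $A_\pm-\alpha_\pm=O\big(N^{-1}\sum_S|w_i|\big)$ when $|S|=o(N)$.

**Proposition 2:** Put $\eta_i=y_i+\alpha_\pm$ for $i\in S_\pm$, and let

$$B=\sum_S\eta_i,\qquad B_+=\sum_{S_+}\eta_i,\qquad K=k'^2+Mm.$$

Given the frozen data, $(y_i)_{i\in S}$ has density $e^{-\Gamma_S}\prod_{i\in S}\phi(\eta_i)$, where

$$\Gamma_S=\frac{B_+B}{k'}+\frac{mB^2}{2k'^2}-\frac{M(B_++mB/k')^2}{2K}-\frac12\log\frac K{k^2}.\tag{5}$$

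**Proof:** The vectors $G_i$ for $i\in S_-$, and $G_i-\frac1{k'}\sum_JG_j$ for $i\in S_+$, are uncorrelated with the frozen data, and hence independent of them. Let $\omega_i$ be their inner products with $u(x_S)$. Given the frozen data, $\omega$ is centered Gaussian. Its covariance is block diagonal, with blocks $I$ on $S_-$ and $I+(M/k'^2)\mathbf 1\mathbf 1^T$ on $S_+$. The second block has determinant $K/k'^2$ and inverse $I-(M/K)\mathbf 1\mathbf 1^T$.

By (4), up to terms determined by the frozen data,

$$\omega_i=y_i-\frac1k\sum_{S_+}y_j\quad(i\in S_-),\qquad \omega_i=y_i+\frac{M-k'}{kk'}\sum_{S_+}y_j\quad(i\in S_+).$$

This change of variables has determinant $K/(kk')$. Finally, $\omega_i=\eta_i$ on $S_-$ and $\omega_i=\eta_i+B/k'$ on $S_+$. Substitution in the density of $\omega$ gives (5). $\square$

The dimension does not appear in this formula, and neither do $D$ and $f$.

## 3. Shape of the Sorted Losses

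For $w\in\mathbf R^N$, let $w^\uparrow$ be its empirical quantile function on $(0,1)$, and let $z=\Phi^{-1}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $|\cdot|$ for the Euclidean norm. Sorting satisfies $\|w^\uparrow-w'^\uparrow\|\le|w-w'|/\sqrt N$.

For $\gamma>0$ let

$$q_\gamma=\min\{1,(z-\alpha_\gamma)^+/\gamma\},\qquad w_\gamma=z-\gamma q_\gamma,$$

where $\alpha_\gamma$ is chosen so that $\int q_\gamma=p$. For $\gamma=0$ let $q_0=1_{(\beta,1)}$, $\alpha_0=\zeta$ and $w_0=z$. Thus $w_\gamma$ collapses the normal values in $[\alpha_\gamma,\alpha_\gamma+\gamma]$ to $\alpha_\gamma$, and lowers all larger values by $\gamma$.

We use Gordon's inequality (Gordon (1988); see Thrampoulidis et al. (2015) for this form). Let $a_i\in\mathbf R^N$, $b_j\in\mathbf R^n$ and $c_{ij}\in\mathbf R$ depend continuously on indices in compact sets. Let $h\in\mathbf R^N$ and $g\in\mathbf R^n$ be independent standard Gaussian vectors. Then

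$$\Pr\Big\{\min_i\max_j\,(a_i^TGb_j+c_{ij})\le0\Big\}\le2\Pr\Big\{\min_i\max_j\,(|b_j|h^Ta_i+|a_i|g^Tb_j+c_{ij})\le0\Big\}.\tag{6}$$

By transposition, the same holds with $\min_j\max_i$ on both sides.

**Proposition 3:** Every sequence of instances has a subsequence along which one of the following holds, with limits in probability.

(a) For some constant $\gamma\in[0,\infty)$, $\ \max_{|S|\le N^{2/3}}\|w^\uparrow-w_\gamma\|\to0$.

(b) For the original quantities, $T/N\to1$ and $\|w^\uparrow-z\|\to\infty$. Moreover, $(C-H)/\sigma\ge\|w^\uparrow-z\|$ with probability tending to one.

**Proof:** For nondecreasing $W\in L^2(0,1)$ put $I_\rho(W)=\int_\beta^1W+\rho\|W-z\|$. We show that $w^\uparrow$ nearly minimizes $I_\rho$ for a deterministic $\rho$.

*Step 1: a deterministic set containing the solutions.* Let $Y=(x^*,H(x^*))$. For large $N$ there is a deterministic pair $Y_0$ such that

$$\Pr\{Y\preceq Y_0\}\ge1-2/N,\qquad \Pr\{Y\succeq Y_0\}\ge N^{-2}.$$

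Indeed, by Markov's inequality, the largest of $N$ independent copies of $Y$ has the first property with probability above $1/2$. If one copy fails the second property with probability $\pi$, comparing two copies gives $\pi^2\le2\pi N^{-2}$. So the largest copy fails it with probability at most $2/N$.

Choose $L_N$ that bounds the operator norm of $G$ with probability tending to one. Let $\mathcal X$ be the closure of the set of pairs

$$(u,r)=\big(u(x),\ p(t-\mu^Tx)/\sigma(x)\big)\quad\text{with}\quad (x,t)\preceq Y_0,\ \ x\ne0,\ \ |r|\le L_N.$$

Freezing relaxes the problem, so $(x_S,H_S(x_S))\preceq Y$. Hence, with probability tending to one, $\mathcal X$ contains $(u(x_S),r_S)$ for all $S$, where $r_S=\max_{Q_S}q^Tw/N$. Every vertex of $Q$ is within distance $\sqrt{2|S|}$ of $Q_S$, so

$$r_S\ge\int_\beta^1w^\uparrow-\sqrt{2|S|/N}\,\|w^\uparrow\|.\tag{7}$$

*Step 2: the choice of $\rho$.* Define

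$$\psi_g(\rho)=\max_{\mathcal X}\big(r-\rho\,g^Tu/\sqrt N\big),\qquad \psi(\rho)=\mathbb E\,\psi_g(\rho).$$

The function $\psi_g$ is convex, and $\psi_g(0)=\psi(0)\le\psi(\rho)$.

If $Y\succeq Y_0$, then $t\le H(x)$ on the convex set $\{(x,t)\preceq Y_0\}$. The minimax theorem then gives one $q\in Q$ with $q^TGu\ge Nr$ throughout $\mathcal X$. By (6), with probability at least $N^{-2}/2$ there is $q\in Q$ such that

$$\psi_g(\rho')\le-h^Tq/N,\qquad \rho'=|q|/\sqrt N\in[p,\sqrt p].\tag{8}$$

Take a grid of $N$ equally spaced points from $p$ to $\sqrt p$. By Gaussian concentration, with probability $1-o(N^{-2})$ we have $\psi\le\psi_g+N^{-1/4}$ on the grid and $\|(-h)^\uparrow-z\|=o(1)$. Fix an outcome for which these bounds and (8) hold.

Let $\rho_N$ be the largest grid point not exceeding $\rho'$, and put $\lambda=\rho_N/\rho'\ge p$. Convexity gives

$$\psi(\rho_N)-N^{-1/4}\le\lambda\psi_g(\rho')+(1-\lambda)\psi(\rho_N),$$

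so $\psi(\rho_N)\le\psi_g(\rho')+o(1)$. For every $\gamma$, the Cauchy–Schwarz inequality gives

$$-h^Tq/N\le\int_\beta^1w_\gamma+\rho'\|(-h)^\uparrow-w_\gamma\|.$$

Passing to a subsequence with $\rho_N\to\rho$, we obtain

$$\limsup\psi(\rho_N)\le\inf_\gamma I_\rho(w_\gamma).\tag{9}$$

*Step 3: a uniform bound.* Fix $\varepsilon>0$. Let $\Omega$ be the compact set of triples $(u,r,w')$ with $(u,r)\in\mathcal X$, $|w'|\le L_N$ and

$$r+\rho_N\|w'^\uparrow-z\|\ge\psi(\rho_N)+\varepsilon.$$

Apply (6) to $\min_\Omega\max_{|a|=1}a^T(Gu-w')$. The probability that some triple has $w'=Gu$ is at most twice the probability that some triple has $|h-w'|\le-g^Tu$. The latter inequality implies

$$r+\rho_N\|w'^\uparrow-z\|\le\psi_g(\rho_N)+\|h^\uparrow-z\|,$$

so by concentration its probability tends to zero. Together with (7) and (9), this gives, uniformly in $S$,

$$I_{\rho_N}(w^\uparrow)-\sqrt{2|S|/N}\,\|w^\uparrow\|\le\inf_\gamma I_\rho(w_\gamma)+o_P(1).\tag{10}$$

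*Step 4: the case $\rho>p$.* The norm $\|q_\gamma\|$ is continuous in $\gamma$, equals $\sqrt p$ at zero, and tends to $p$ at infinity. Choose $\gamma$ with $\|q_\gamma\|=\rho$. For nondecreasing $W$,

$$I_\rho(W)-\langle q_\gamma,z\rangle=\langle q_0-q_\gamma,W\rangle+\big[\rho\|z-W\|-\langle q_\gamma,z-W\rangle\big].\tag{11}$$

Both terms are nonnegative, and both vanish at $w_\gamma$. Also, $I_{\rho_N}(W)\ge(\rho_N-p)\|W-z\|$. Thus (10) bounds $\|w^\uparrow\|$ and forces both terms to zero, uniformly for $|S|\le N^{2/3}$.

Consider any bounded sequence of nondecreasing functions for which both terms tend to zero. By the second term, every subsequence has a further subsequence converging in $L^2$ to $z-\gamma'q_\gamma$, for some $\gamma'\ge0$. If $\gamma=0$, monotonicity of the limit forces $\gamma'=0$. If $\gamma>0$, the first term gives $(\gamma-\gamma')\langle q_0-q_\gamma,q_\gamma\rangle=0$. Since

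$$\langle q_0-q_\gamma,q_\gamma\rangle=\int(q_0-q_\gamma)\big(q_\gamma-q_\gamma(\beta)\big)>0,$$

again $\gamma'=\gamma$. This proves (a).

*Step 5: the case $\rho=p$.* Take $S=\emptyset$. We have $I_p(w_\gamma)\le\langle q_\gamma,z\rangle\le1/\gamma$. So (10) gives $I_p(w^\uparrow)\le o_P(1)$, which implies the inequality in (b). Write

$$I_p(w^\uparrow)=\Big[\beta\int_\beta^1(w^\uparrow-\alpha_-)+p\int_0^\beta(\alpha_--w^\uparrow)\Big]+p\Big[\|z-w^\uparrow\|-\int(z-w^\uparrow)\Big].$$

Both brackets are nonnegative, so both tend to zero. If $\|z-w^\uparrow\|$ stayed bounded, the second would make $z-w^\uparrow$ asymptotically constant, and the first would tend to $\phi(\zeta)>0$. Hence $\|z-w^\uparrow\|\to\infty$ and $\int w^\uparrow\to-\infty$. The first bracket gives $\alpha_--\int w^\uparrow\to0$. Therefore $\alpha_-\to-\infty$ and $\alpha_+\to+\infty$.

Now freeze scenario 1 alone, on either side. Exchangeability and Propositions 1 and 2 give, for $A>0$,

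$$\mathbb E[N_\pm/N;\ \pm\alpha_\pm>A]\le\Pr\{\pm\omega_1>A\}=\bar\Phi(A)+o(1).$$

It follows that $N_\pm/N\to0$, which completes (b). $\square$

## 4. The Central Limit Theorem

In case (a), the original thresholds $\alpha_\pm$ converge in probability to $\bar\alpha_-=\alpha_\gamma$ and $\bar\alpha_+=\alpha_\gamma+\gamma$. Proposition 3 gives no rate for this convergence. We therefore center at the random thresholds, and put

$$X=\sqrt N\left(\frac{N_-}N-\Phi(\alpha_-),\ \ \frac{N_+}N-\bar\Phi(\alpha_+),\ \ \frac1N\sum_iy_i^+-\ell(\alpha_+)\right).$$

For $\theta\in\mathbf R^3$ define

$$\chi_\theta=\theta_11\{Z<\bar\alpha_-\}+\big(\theta_2+\theta_3(Z-\bar\alpha_+)\big)1\{Z>\bar\alpha_+\},\qquad \nu_\theta=\mathbb E[\chi_\theta Z;\ Z>\bar\alpha_+].$$

**Proposition 4:** In case (a), $X$ converges in distribution to a centered Gaussian vector whose variance in direction $\theta$ is $\mathrm{Var}(\chi_\theta-\nu_\theta Z/p)$.

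**Proof:** We generate a sample together with about $\sqrt N$ frozen scenarios in two ways. The likelihood ratio of the two experiments will give the Laplace transform of the limit.

Fix $\theta$ with positive entries. Let $e(y)=\theta_1$ for $y<0$, and $e(y)=\theta_2+\theta_3y$ for $y>0$. Define probability densities on the half-lines $\pm y>0$ by

$$\pi_\pm(y;a)=\frac{e(y)\phi(y+a)}{c_\pm(a)},$$

where $c_\pm(a)$ normalizes, and let $\bar y_\pm(a)$ be their means. Put $\bar c_\pm=c_\pm(\bar\alpha_\pm)$ and $\bar c=\bar c_-+\bar c_+=\mathbb E\chi_\theta$.

Using the original quantities, let $F_i=e(y_i)\bar c_\pm/c_\pm(\alpha_\pm)$ when $\pm y_i>0$, and $F_i=0$ when $y_i=0$. Set

$$U=\frac1{\sqrt N}\sum_i(F_i-\bar c)=(\theta+o_P(1))^TX,\qquad \Lambda=\prod_i\Big(1+\frac{F_i-\bar c}{\sqrt N}\Big).$$

Replacing $\theta$ by $\lambda\theta$ replaces $U$ by $\lambda U$ exactly.

*Step 1: the two experiments.* Under $\mathbb P_1$, draw the sample first. Then put each $i$ into $S$, independently, with probability $F_i/(\sqrt N+F_i-\bar c)$, on the side given by the sign of $y_i$.

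Under $\mathbb P_2$, first put each $i$ into $S_\pm$, independently, with probabilities $\bar c_\pm/\sqrt N$. Discard the outcomes with $|S|>N^{2/3}$, which have probability $o(1)$. Then reweight the law of the sample so that the frozen data keep their law and, given them, the $y_i$ for $i\in S_\pm$ are independent with densities $\pi_\pm(\cdot\,;A_\pm)$.

Condition (3) holds in both experiments, so the frozen and original quantities agree. On $\{|S|\le N^{2/3}\}$, Proposition 2 gives

$$\frac{d\mathbb P_2}{d\mathbb P_1}=\Lambda e^\Delta,\qquad \Delta=\Gamma_S+\sum_\pm\sum_{i\in S_\pm}\log\frac{\pi_\pm(y_i;A_\pm)}{\pi_\pm(y_i;\alpha_\pm)}.\tag{12}$$

By the mean value theorem, each inner sum equals

$$(\alpha_\pm-A_\pm)\sum_{S_\pm}\big(y_i-\bar y_\pm(a)\big)\tag{13}$$

for some $a$ between $\alpha_\pm$ and $A_\pm$.

*Step 2: limits under $\mathbb P_2$.* Deleting $o(N)$ coordinates, or shifting all coordinates by $o(1)$, preserves $L^2$ convergence of quantile functions. So Proposition 3(a) and (4) give $\tilde w^\uparrow\to w_\gamma$ and $A_\pm\to\bar\alpha_\pm$ under the unweighted law. These statements concern only the frozen data, and therefore hold under $\mathbb P_2$ too.

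The law of large numbers and (4) now give, in $\mathbb P_2$-probability,

$$w^\uparrow\to w_\gamma\ \text{ in }L^2,\qquad \frac1{\sqrt N}\sum_{S_\pm}(1,y_i)\to\bar c_\pm\big(1,\bar y_\pm(\bar\alpha_\pm)\big).\tag{14}$$

Whenever (14) holds, $A_\pm-\alpha_\pm=O(N^{-1/2})$, so (13) tends to zero. Moreover, $B_+/\sqrt N\to\nu_\theta$ and $B/\sqrt N\to\mathbb E[\chi_\theta Z]$. By (5),

$$\Delta\to\Delta_\theta:=\frac{\nu_\theta\,\mathbb E[\chi_\theta Z]}p-\frac{\nu_\theta^2}{2p^2}.\tag{15}$$

*Step 3: tightness.* For a large constant $L$, consider the events

$$\mathcal G=\{\|w^\uparrow-w_\gamma\|\le1\},\qquad \mathcal H=\Big\{\sum_S(1+|y_i|)\le L\sqrt N\Big\}.$$

We have $\Pr(\mathcal G)\to1$ and, by (14), $\mathbb P_2(\mathcal G\cap\mathcal H)\to1$.

On $\mathcal G$, the thresholds are bounded and $\sum(F_i^2+y_i^2)=O(N)$. Hence $U-O(1)\le\log\Lambda\le U$. On $\mathcal G\cap\mathcal H$, formulas (5) and (13) give $\Delta=O(1)$. Given any sample in $\mathcal G$, Markov's inequality shows that $\mathcal H$ has $\mathbb P_1$-probability at least $1/2$.

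The mass of $\mathbb P_2$ is at most one, so (12) implies $\mathbb E[e^U;\mathcal G]=O(1)$. Applying this to multiples of $\theta$,

$$\mathbb E[e^{\lambda U};\mathcal G]=O(1)\quad\text{for every fixed }\lambda>0.\tag{16}$$

In the other direction, (12) and (15), applied to $\lambda\theta$, give

$$\liminf\mathbb E[e^{\lambda U};\mathcal G]\ge e^{-\lambda^2\Delta_\theta}.$$

Let $U_\infty\in[-\infty,\infty)$ be a subsequential limit in distribution. The variables $e^{\lambda U}1_{\mathcal G}$ are uniformly integrable by (16), so $\mathbb Ee^{\lambda U_\infty}\ge e^{-\lambda^2\Delta_\theta}$. Letting $\lambda\downarrow0$ shows that $U_\infty$ is finite almost surely. Thus $U$ is tight. Three linearly independent choices of $\theta$ show that $X$ is tight.

*Step 4: identification.* Tightness gives $N_-/N\to\Phi(\bar\alpha_-)$ and $N_+/N\to\bar\Phi(\bar\alpha_+)$. Convergence of $w^\uparrow$ in $L^2$ gives convergence of the first two empirical moments of $y^+$ and $y^-$, and also $\max_i|y_i|=o_P(\sqrt N)$. Expanding the logarithm,

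$$\log\Lambda=\theta^TX-\tfrac12\mathrm{Var}\,\chi_\theta+o_P(1).$$

The same facts prove (14) under $\mathbb P_1$. Given the sample, the normalized sums there have means converging to the stated limits, and variances of order $N^{-3/2}\sum_iF_i(1+y_i^2)=o_P(1)$. So (15) holds under $\mathbb P_1$, and $\mathbb P_1(\mathcal G\cap\mathcal H)\to1$.

By (16), the variables $\Lambda e^\Delta1_{\mathcal G\cap\mathcal H}$ are uniformly integrable under $\mathbb P_1$. Their expectations equal $\mathbb P_2(\mathcal G\cap\mathcal H)$, which tends to one. Every subsequential limit $X_\infty$ therefore satisfies

$$\log\mathbb E\,e^{\theta^TX_\infty}=\tfrac12\mathrm{Var}\,\chi_\theta-\Delta_\theta=\tfrac12\mathrm{Var}(\chi_\theta-\nu_\theta Z/p).$$

This holds on an open set of $\theta$, and so determines the law of $X_\infty$. $\square$

We can now prove the main result.

**Proposition 5:** Under the standing assumptions, suppose that either

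(i) $\Pr\{T\le(1-\varepsilon)N\}\to1$ for some $\varepsilon>0$, or

(ii) $(C-H)/\sigma$ is bounded above in probability.

Then Tie Correction returns an estimate with probability tending to one, and

$$\frac{C(x^*)-\hat C}{\hat\sigma\sqrt{V/N}}\ \Longrightarrow\ Z.$$

**Proof:** It suffices to argue along the subsequences of Proposition 3. Either hypothesis excludes case (b). In case (a), Proposition 4 shows that $N_\pm/N$ have positive limits.

Put $\bar y=N^{-1}\sum y_i^+$. Then $v=\mu^Tx^*+\sigma\alpha_-$ and $\hat\sigma=\sigma\bar y/\ell(a_+)$, so

$$\frac{\hat C-C}\sigma=(\alpha_--a_-)+\frac{\kappa-a_-}{\ell(a_+)}\big(\bar y-\ell(a_+)\big).$$

Since $\ell'=-\bar\Phi$, Taylor expansion about the random points $\alpha_\pm$ gives

$$\sqrt N(\alpha_--a_-)=-\frac{X_1}{\phi(\bar\alpha_-)}+o_P(1),\qquad \sqrt N\big(\bar y-\ell(a_+)\big)=X_3-\frac{\bar\Phi(\bar\alpha_+)}{\phi(\bar\alpha_+)}X_2+o_P(1).$$

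Hence $\sqrt N(\hat C-C)/\sigma=\theta^TX+o_P(1)$, where $\chi_\theta$ is the variable (2) evaluated at $a_\pm=\bar\alpha_\pm$. For this $\theta$ we have $\nu_\theta=0$, because

$$\int_a^\infty\Big(t-a-\frac{\bar\Phi(a)}{\phi(a)}\Big)\,t\,\phi(t)\,dt=0\quad\text{for every }a.$$

The limiting variance is thus $\mathrm{Var}\,\chi_\theta>0$. Finally, $V\to\mathrm{Var}\,\chi_\theta$ and $\hat\sigma/\sigma\to1$ in probability. $\square$

Consequently, $\hat C+\Phi^{-1}(1-\delta)\hat\sigma\sqrt{V/N}$ is an upper confidence bound for the true CVaR, with asymptotic coverage exactly $1-\delta$.

Almost surely no hyperplane contains more than $n$ scenarios, so (i) holds whenever $n\le(1-\varepsilon)N$. Much larger dimensions are also covered. Suppose $D$ is the unit simplex, and $\sigma(x)^2\ge c\max_j\Sigma_{jj}$ on $D$ for a fixed $c>0$, as in a market with a substantial common factor. Since $H$ is at least the sample mean loss,

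$$(C-H)/\sigma\le\kappa+O_P\big(\sqrt{\log(2n)/N}\big).$$

So (ii) holds even when $n$ is exponential in $N$.

## 5. Validity of the Sample-Size Bound

Huang and Subramanian tighten $b$ by a margin, and choose $N$ so that the margin covers $\Phi^{-1}(1-\delta)$ standard errors. When the tightened constraint binds and the margin is exactly this large, the true constraint is violated precisely when $R>\Phi^{-1}(1-\delta)$. Let $V_0=\mathrm{Var}((Z-\zeta)^+)/p^2$. If $s=0$, we read $R$ as $\pm\infty$ according to the sign of its numerator.

**Proposition 6:** Under the standing assumptions alone:

(i) $\liminf\Pr\{R>\Phi^{-1}(1-\delta)\}\ge\delta$ for every $\delta\in(0,1)$.

(ii) $R\Rightarrow Z$ if and only if $T/\sqrt N\to0$ in probability.

(iii) If $T/N\to0$ in probability, there are variables $Z_N\Rightarrow Z$ such that

$$R=Z_N+(1+o_P(1))\,\frac{T}{\phi(\zeta)\sqrt{NV_0}}.\tag{17}$$

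**Proof:** Again use the subsequences of Proposition 3. The definition of $s$ gives $\sqrt N\,s/\sigma=O(1+\|w^\uparrow-z\|)$. So in case (b), $R\to\infty$ and $T/N\to1$.

In case (a), Propositions 3 and 4 give

$$T/N\to\Phi(\alpha_\gamma+\gamma)-\Phi(\alpha_\gamma),\qquad \frac{C-H}\sigma\to\frac\gamma p\int_\beta^1q_\gamma.$$

If $\gamma>0$, both limits are positive, and again $R\to\infty$.

Let $\gamma=0$. At $a_-=a_+=\zeta$, the variable (2) equals $(Z-\zeta)^+/p$ up to a constant, so $V\to V_0$. Convergence of $w^\uparrow$ also gives $Ns^2/\sigma^2\to V_0$. Thus $Z_N=(C-\hat C)/s\Rightarrow Z$ by Proposition 5.

The numbers $\beta-N_-/N$ and $p-N_+/N$ are nonnegative and sum to $T/N$. Therefore

$$\frac{\hat C-H}{\hat\sigma}=(\zeta-a_-)+\frac{\ell(\zeta)-\ell(a_+)}p=\frac T{N\phi(\zeta)}\big(1+O(T/N)\big),$$

and this expression is nonnegative. This proves (i), (iii) and sufficiency in (ii).

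Conversely, $R\Rightarrow Z$ leaves only the case $\gamma=0$. There $R\ge Z_N$, and the two have the same limit. Hence $\arctan R-\arctan Z_N\to0$ in probability. By tightness $R-Z_N\to0$, and (17) gives $T/\sqrt N\to0$. $\square$

For linear programs, $T$ can be read from the decision itself.

**Proposition 7:** Let $D$ be a polytope and $f$ linear. If $x^*$ lies in the relative interior of a face of dimension $d$, then $d\le T\le d+1$ almost surely.

**Proof:** Keeping the tied losses equal and $H$ constant imposes $T$ linear equations on a small displacement of $x^*$. If $T<d$, a nonzero displacement within the face satisfies them. One of its two signs improves the lexicographic order, which is a contradiction.

The linear span of the face has dimension at most $d+1$. Almost surely, the projections of the scenarios onto the span of every face are in general position. The tied projections lie on one affine hyperplane of that span, so there are at most $d+1$ of them. $\square$

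For linear programs, the dimension-free approximation is therefore asymptotically exact if and only if $d/\sqrt N\to0$ in probability. Its failure can be severe. At $\beta=0.95$, the shift in (17) is about $3.93\,T/\sqrt N$. If $T/\sqrt N\to1/2$, a nominal violation probability of $5\%$ has a true limit of about $63\%$.

## 6. Conclusion

For Gaussian linear losses, the sorted losses at the sample optimum show whether the usual normal approximation can be trusted. As long as the fraction of tied scenarios stays away from one, they also give an asymptotically exact confidence bound for the true CVaR, in any dimension. We have not proved a rate for the normal approximation, or tested it numerically at finite $N$. The exact law in Proposition 2 relies on Gaussianity, and we make no claim for other distributions or for losses that are nonlinear in $\xi$.
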